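\documentclass[11pt]{article}
\usepackage[tbtags]{amsmath}
\usepackage{amssymb,amsthm,cite}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{mypro}{Proposition}[section]
\newtheorem{mythm}{Theorem}[section]
\newtheorem{mydef}{Definition}[section]
\newtheorem{mylem}{Lemma}[section]
\newtheorem{Remark}{Remark}[section]
\newtheorem{Corollary}{Corollary}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tW}{\widetilde{W}}
\newcommand{\tR}{\widetilde{R}}
\newcommand{\cB}{\mathcal{B}}
\DeclareMathOperator{\tr}{tr}

\title{\bf Linear-Quadratic Control under Gaussian Inside Information: Optimal Feedback, a Solvability Threshold and a Logarithmic Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract:}\quad
We study the \textit{linear-quadratic} (LQ) problem of a controller who knows from the start a Wiener integral $Y$ that becomes public at time $T_0$. The system is driven by one Brownian motion through a forward integral and has deterministic coefficients. The state may have any dimension, but its coefficient in the diffusion is scalar. When $T_0$ exceeds the horizon $T$, we prove that the \textit{stochastic Riccati equation} (SRE) has exactly one bounded nonnegative solution, and that the resulting feedback is optimal and has moments of every order. This removes from a theorem of Ye and Shi a hypothesis that Gaussian information does not satisfy. We then treat $T_0\le T$, assuming regularity at $T_0$ and that the control can cancel the state-dependent noise near $T_0$. The weight on the state at time $T_0$ is then replaced by a Schur complement, and we give a necessary and sufficient condition for an optimal control to exist. If $Y$ is observed with Gaussian noise of variance $\varepsilon$, we identify the coefficient of $1/\log(1/\varepsilon)$ in the optimal cost. It is positive exactly when the noiseless problem has no optimal control. For a scalar state, the existence criterion does not need the cancellation assumption.

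\vspace{2mm}
\noindent{\bf Keywords:}\quad Linear-quadratic control, inside information, forward integral, stochastic Riccati equation, shorted operator

\vspace{2mm}
\noindent{\bf Mathematics Subject Classification:}\quad 93E20, 49N10, 60H10, 60H05

\section{Introduction}

A trader with advance knowledge of future prices optimizes in a larger filtration than the market does. Equilibrium models of this situation go back to Kyle \cite{Kyle} and Back \cite{Back}. In the control-theoretic version considered here, the dynamics on $[0,T]$ are given, and the agent knows at time zero a random variable $Y$ that everybody learns at time $T_0$.

Pikovsky and Karatzas \cite{PK} solved the logarithmic utility problem by enlargement of filtration, and found that exact knowledge of the terminal value of the Brownian motion gives infinite utility. Amendinger et al. \cite{AIS} expressed the additional utility through entropy. Imkeller et al. \cite{IPW} related the blow-up of the information drift to arbitrage. Biagini and \O ksendal \cite{BO05} formulated insider problems with the forward integral of Russo and Vallois \cite{RV}, and treated minimal variance hedging in \cite{BO06}. For $T_0>T$, Draouil and \O ksendal \cite{DO} used the Donsker delta function of $Y$ to pass to a family of adapted problems indexed by the value $y$ of $Y$.

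The closest work is that of Ye and Shi \cite{YS}, who apply this reduction to a scalar LQ problem with Gaussian $Y$ and $T_0>T$. The reduction multiplies the cost weights by the conditional density of $Y$. Their Theorem 4.1 gives a unique solution of the SRE and an optimal feedback, provided the new control weight is bounded below by a positive constant. This hypothesis gives access to the theory of Tang \cite{Tang03,Tang15} and Sun et al. \cite{SXY}. However, it fails unless $Y$ is independent of the noise on $[0,T]$; see Remark \ref{rem:YS}. Moreover, admissible controls in \cite{YS} must have moments of all orders, and this is not verified there for the feedback.

Recently, Zhang et al. \cite{ZYM} represented the value of degenerate LQ problems with bounded random coefficients by a generalized SRE. For $T_0>T$ their theorem covers each $y$-parameterized problem, so a Riccati representation of the value is not in itself new. Their uniqueness statement involves a dynamic programming condition, and their assumptions do not guarantee an optimal control. For $T_0\le T$ the conditional density is unbounded, and none of these Riccati results applies.

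This paper treats both positions of $T_0$. The state and the control have arbitrary dimensions, the coefficients are deterministic, and the state enters the diffusion through a scalar coefficient. The LQ setting of \cite{YS} is included. There are three results.

Firstly, for $T_0>T$ we solve the problem with no lower bound on the density (Theorem \ref{thm:1}). The SRE has only one bounded nonnegative solution, the optimal feedback is Markovian, and the optimal state and control have moments of all orders. The main step is a logarithmic gradient estimate for the Riccati matrix.

Secondly, we solve the case $T_0\le T$ under a regularity assumption (H2) and a cancellation assumption (H3) near $T_0$ (Theorem \ref{thm:2}). Just before $T_0$, the insider can move the state almost for free along the range of $D(T_0)$, where $D$ is the coefficient of the control in the diffusion. An optimal control exists for every initial state if and only if $\Pi(T_0)D(T_0)=0$, where $\Pi$ solves the Riccati equation of the uninformed controller. Existence can therefore fail although the control weight is uniformly positive. For a scalar state this criterion holds without (H3) (Corollary \ref{cor}).

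Thirdly, under (H2) and (H3), observing $Y$ with independent Gaussian noise of variance $\varepsilon$ raises the optimal cost by $(\Upsilon+o(1))/\log(1/\varepsilon)$. We identify $\Upsilon$ and show that it vanishes exactly when the noiseless problem has an optimal control.

Several ingredients are borrowed. The change of measure by the conditional density is that of Jacod \cite{Jacod}. Acting in proportion to the information drift is the idea behind the strategy in \cite{PK}. Our gradient estimate is a probabilistic form of Bernstein's classical method. A drop in the terminal weight is known in cheap and degenerate control \cite{JO,ZYM}, where it is caused by a vanishing control weight.

Section 2 states the problem and gives estimates for the state equation. Section 3 studies the Riccati equation in the enlarged filtration. The main theorems are proved in Section 4 and illustrated in Section 5. Section 6 records what remains open. The Appendix contains the gradient and moment estimates.

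\section{Preliminaries and problem statement}

Fix $T>0$. Let $W$ be a real Brownian motion on $[0,\infty)$ with augmented filtration $\mathbb F=\{\mathcal F_t\}$. We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|_p$ for the norm of $L^p(\Omega)$. For a process $u$, $|u|_{L^2}$ is its pathwise $L^2$ norm on the time interval at hand, and $\|u\|:=\big\||u|_{L^2}\big\|_2$. A control is \textit{square integrable} if it is progressively measurable and $\|u\|<\infty$. The letter $C$ denotes constants that may change from line to line.

\subsection{Preliminaries}

Let $\varphi\in L^2(0,\infty)$ be deterministic and vanish after $T_0\in(0,\infty)$. Put
\[
Y(t)=\int_0^t\varphi\,dW,\qquad Y=Y(T_0),\qquad v(t)=\int_t^\infty\varphi^2ds,
\]
and assume $v(t)>0$ for $t<T_0$. Let $\mathbb H=\{\mathcal H_t\}$ be the right-continuous version of $\{\mathcal F_t\vee\sigma(Y)\}$. For $t<T_0$ define
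\[
\alpha(t)=\frac{\varphi(t)}{\sqrt{v(t)}},\qquad \xi(t)=\frac{Y-Y(t)}{\sqrt{v(t)}},\qquad \rho(t)=\alpha(t)\xi(t),
\]
and set $\alpha=\rho=0$ from $T_0$ on. It is classical that $\tW:=W-\int_0^\cdot\rho\,ds$ is an $\mathbb H$-Brownian motion on $[0,T_0)$; see \cite{Jacod} or \cite[Corollary 4.1]{YS}. Each $\xi(t)$ is standard normal, and
\begin{equation}\label{OU}
d\xi=-\tfrac12\alpha^2\xi\,dt-\alpha\,d\tW,\qquad \int_s^t\alpha^2dr=\log\frac{v(s)}{v(t)}.
\end{equation}
If $\alpha\in L^1(0,T_0)$, then $\tW$ is an $\mathbb H$-Brownian motion for all times, by continuity and because $\mathcal H_t=\mathcal F_t$ for $t\ge T_0$. The filtration $\mathbb H$ is generated by $\xi(0)$ and $\tW$.

\begin{mydef}
The forward integral $\int_0^t\sigma\,d^-W$ is the limit as $h\downarrow0$, uniformly on $[0,T]$ in probability, of $\int_0^t\sigma(s)\,h^{-1}[W((s+h)\wedge t)-W(s)]\,ds$, when this limit exists.
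\end{mydef}

We use the following result of Tang \cite[Theorems 4.3 and 5.1, Corollary 5.2]{Tang15}.

\begin{mylem}\label{lem:tang}
Consider a finite-horizon stochastic LQ problem in an augmented Brownian filtration. Suppose that all coefficients and weights are bounded and adapted, the state weights are nonnegative, and the control weight is uniformly positive. Then the associated SRE has a unique solution $(K,L)$ with $K$ bounded and nonnegative, and $|L|_{L^2}$ has all moments. The minimal conditional cost from $(t,x)$ over square integrable controls is $x^\top K(t)x$, and the associated linear feedback attains it.
\end{mylem}

For the coefficients we need, the SRE and the feedback are written out in \eqref{ric} below.

\subsection{Problem statement}

The state $X\in\R^n$ and the control $u\in\R^m$ satisfy
\begin{equation}\label{state}
d^-X=(AX+Bu)\,dt+(cX+Du)\,d^-W,\qquad X(0)=x_0,
\end{equation}
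and the cost is
\[
J(u)=\E\Big[\int_0^T(X^\top QX+u^\top Ru)\,dt+X(T)^\top GX(T)\Big]\in[0,\infty].
\]
The performance functional of \cite{YS} is $-J/2$, with $n=m=1$. The next assumption is in force throughout.

\textbf{(H1)} $A,B,c,D,Q,R$ are deterministic bounded Borel functions on $[0,T]$, and $c$ is real-valued. The matrices $Q,R,G$ are symmetric, $Q,G\ge0$, and $R\ge\delta I$ for some $\delta>0$.

A square integrable $\mathbb H$-control is \textit{admissible} if \eqref{state} has a continuous $\mathbb H$-adapted solution on $[0,T]$. We keep the notation $\mathcal U$ of \cite{YS} for the $\mathbb H$-controls with $\sup_t\|u(t)\|_p<\infty$ for every $p$.

\medskip
\noindent\textbf{Problem (LQ-II)}\quad\textit{Determine the infimum $V$ of $J$ over admissible controls, and find a control that attains it.}
\medskip

Whenever $T_0\le T$, we also assume the following, with $D_0:=D(T_0)$ and $R_0:=R(T_0)$.

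\textbf{(H2)} $R$ is left-continuous at $T_0$, and there are $\kappa>0$ and $\gamma\in(0,\frac12]$ such that
\[
\alpha(t)^2\le\frac{\kappa}{T_0-t},\qquad |D(t)-D_0|\le\kappa(T_0-t)^\gamma,\qquad t<T_0 .
\]
For $Y=W(T_0)$ we have $\alpha^2=1/(T_0-t)$. Note that $\alpha\in L^1(0,T)$ under (H2), while $\alpha\in L^2(0,T)$ if $T_0>T$.

Call a real progressive process $\varrho$ a \textit{moderate drift} if $\|\varrho(t)\|_p\le C\sqrt p\,|\alpha(t)|$ for all $t$ and all $p\ge1$. The drift $\rho$ is moderate. Consider the It\^o equation
\begin{equation}\label{ito}
dX=(AX+Bu+g)\,dt+(cX+Du)(d\tW+\varrho\,dt),
\end{equation}
started from $x\in\R^n$. The source $g$ is zero unless stated otherwise.

\begin{mylem}\label{lem:state}
Let $\varrho$ be moderate. The constants below depend on $\varrho$ only through the constant in this property.

(1) On any subinterval of $[0,T]$, for $1\le p<p'$,
\[
\big\|\sup|X|\big\|_p\le C\Big(|x|+\Big\||u|_{L^2}+\int(|\varrho Du|+|g|)\,dt\Big\|_{p'}\Big).
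\]

(2) Let $T_0\le T$ and let $u$ be square integrable. On $[0,T_0)$ we have $X(t)=D_0\int_0^t\varrho u\,ds+\widehat X(t)$, where $\widehat X$ is continuous on $[0,T_0]$, and
\[
\big\|\sup|\widehat X|\big\|_{4/3}\le C(|x|+\|u\|),\qquad \|X(t)\|_{4/3}\le C(|x|+\|u\|)\big(1+|\log(T_0-t)|\big).
\]
\end{mylem}

\begin{proof}
Since $\|\int|\varrho|dt\|_p\le C\sqrt p$, this integral has all exponential moments. Let $\Phi$ be the fundamental matrix of $A$ multiplied by $\exp\{\int c(d\tW+\varrho\,ds)-\frac12\int c^2ds\}$. Then $\sup(|\Phi|+|\Phi^{-1}|)$ has all moments, and
\begin{equation}\label{voc}
X=\Phi\Big[x+\int\Phi^{-1}\big((B-cD)u+\varrho Du+g\big)ds+\int\Phi^{-1}Du\,d\tW\Big].
\end{equation}
The H\"older and Burkholder--Davis--Gundy (BDG) inequalities give (1).

Under (H2), the variables $\int_0^{T_0}(T_0-s)^{-1/4}|\varrho|ds$ and $|(T_0-\cdot)^\theta\varrho|_{L^2}$, $\theta>0$, have all moments. Also
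\[
(T_0-t)^{1/4}\int_0^t|\varrho u|\,ds\le|(T_0-\cdot)^{1/4}\varrho|_{L^2}|u|_{L^2}.
\]
Hence \eqref{voc} gives $\|\sup_t(T_0-t)^{1/4}|X(t)|\|_{3/2}\le C(|x|+\|u\|)$. We insert this in
\[
d\widehat X=\big(AX+Bu+c\varrho X+\varrho(D-D_0)u\big)dt+(cX+Du)\,d\tW
\]
and use H\"older and BDG again to obtain the claims on $\widehat X$. The last bound follows from $\int_0^t\alpha^2ds\le\kappa\log(T_0/(T_0-t))$.
\end{proof}

\begin{mypro}\label{pro:forward}
If $T_0>T$, every square integrable control is admissible. If $T_0\le T$, it is admissible provided $\int_0^{T_0}(T_0-t)^{-\gamma}|Du|^2dt<\infty$ a.s. In these cases the state solves \eqref{ito} with $\varrho=\rho$ on $[0,T]$. The state of any admissible control is unique, and solves this equation on each compact interval not containing $T_0$.
\end{mypro}

\begin{proof}
Let $\sigma$ be progressive with $|\sigma|_{L^2}<\infty$, and put $\sigma^h(t)=h^{-1}\int_{(t-h)^+}^t\sigma\,ds$. By integration by parts, the approximation defining the forward integral equals $\int_0^t\sigma^h(d\tW+\rho\,ds)$. Since $\sigma^h\to\sigma$ in $L^2(0,T)$ pathwise, its increments converge to those of $\int\sigma(d\tW+\rho\,ds)$ on every interval where $\rho\in L^2$. This proves the assertions for $T_0>T$. Together with continuity of $X$ at $T_0$, it also proves the last assertion.

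Under the extra condition, the solution of \eqref{ito} is continuous on $[0,T]$, and $\sigma=cX+Du$ belongs to $L^2((0,T_0);(T_0-t)^{-\gamma}dt)$. The maximal operator is bounded on this space because $0<\gamma<1$ \cite{Muck}. Thus $\sigma^h\to\sigma$ there by dominated convergence. As $\int_0^{T_0}(T_0-t)^\gamma\rho^2dt<\infty$, we get $\int|\sigma^h-\sigma||\rho|\,dt\to0$, which gives convergence on all of $[0,T]$.
\end{proof}

In particular, every control in $\mathcal U$ is admissible.

\section{The Riccati equation in the enlarged filtration}

For $T_0\le T$ we shall need one more assumption.

\textbf{(H3)} There are $t_0\in[0,T_0)$ and a bounded Borel function $F$ with $c(t)I=D(t)F(t)$ on $[t_0,T_0)$.

Given (H2), this holds if $c$ vanishes near $T_0$ or if $D_0$ has rank $n$. We treat two choices of a horizon $S$, a terminal weight $\bar G\ge0$ and a function $b$ at the same time.

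\begin{itemize}
\item[(I)] $S=T<T_0$, and $b=1+|\alpha|$.
\item[(II)] $S=T_0\le T$, (H2) and (H3) hold, $\bar GD_0=0$, and $b(t)=(S-t)^{\gamma-1/2}$.
\end{itemize}
In both cases $b^2+b|\alpha|\in L^1(0,S)$. For state-control pairs on $[t,S]$ put
\[
\cB(X',u';X,u)=\int_t^S(X'^\top QX+u'^\top Ru)\,ds+X'(S)^\top\bar GX(S),
\]
and $\cB(X,u)=\cB(X,u;X,u)$. In case (II) we have $\bar GX=\bar G\widehat X$, so the terminal term makes sense by Lemma \ref{lem:state}. The SRE for \eqref{ito} with this cost is
\begin{equation}\label{ric}
\begin{cases}
dK=-f\,ds+L\,d\tW,\qquad K(S)=\bar G,\\
f=KA+A^\top K+(c^2+2c\varrho)K+2cL+Q-\Theta^\top\tR\Theta,\\
\tR=R+D^\top KD,\qquad \Theta=-\tR^{-1}\big[(B+(c+\varrho)D)^\top K+D^\top L\big].
\end{cases}
\end{equation}
Solutions of Riccati equations are understood to be symmetric and adapted, with $K$ continuous and $|L|_{L^2}<\infty$ a.s. The \textit{closed-loop pair} is the one with $u=\Theta X$.

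Let $(K,L)$ solve \eqref{ric} with $K\ge0$. Let $(X,u)$ solve \eqref{ito}, and let $(X',u')$ solve it with another drift $\varrho'$. By It\^o's formula, the drift of $X'^\top KX$ is
\begin{equation}\label{square}
-X'^\top QX-u'^\top Ru+(u'-\Theta X')^\top\tR(u-\Theta X)+(\varrho'-\varrho)(cX'+Du')^\top KX .
\end{equation}

By a \textit{start} we mean a time $t<S$ and a Gaussian variable $\xi(t)$ of variance at most one, known at time $t$. Constants are allowed. We continue $\xi$ by \eqref{OU} and put $\rho=\alpha\xi$, which is a moderate drift. The following proposition is proved in the Appendix.

\begin{mypro}\label{pro:core}
In cases (I) and (II) there is a Borel function $k(s,z)$ with values in the nonnegative symmetric matrices, locally Lipschitz in $z\in\R$, such that
\begin{equation}\label{grad}
|k(s,z)|\le Ce^{C|z|},\qquad |x^\top k_z(s,z)x|\le C(1+|z|)^{1/2}\,x^\top k(s,z)x\quad(x\in\R^n).
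\end{equation}
Here $k_z:=0$ where the derivative does not exist. For every start the following hold.

(1) $K=k(s,\xi(s))$ and $L=-\alpha k_z(s,\xi(s))$ solve \eqref{ric} with $\varrho=\rho$, and $|\Theta|\le Cb\,e^{C|\xi|}$.

(2) For the closed-loop pair $(X^*,u^*)$ from any $x\in\R^n$, the variables $\sup|X^*|$ and $\sup|K|$ have all moments, and $\|u^*(s)\|_p\le C_pb(s)$ for every $p$.

(3) In case (II), $\|K(s)-\bar G\|_p+\|K(s)D(s)\|_p\le C_p(S-s)^\gamma$ for every $p$.
\end{mypro}

These moment bounds let us compare $u^*$ with every square integrable control, even if the state of that control is not square integrable. We write $\E_t$ for conditional expectation at time $t$.

\begin{mypro}\label{pro:ver}
Fix a start, with $t=0$ in case (II). Let $u$ be square integrable, and let $X$ solve \eqref{ito} from $x$ with a moderate drift $\varrho$. Then
\begin{equation}\label{ver}
\E_t\cB(X,u)=x^\top K(t)x+\E_t\cB(X-X^*,u-u^*)+2\E_t\int_t^S(\varrho-\rho)(cX+Du)^\top KX^*ds .
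\end{equation}
In case (II), if $\|\varrho(s)-\rho(s)\|_8\le\omega(S-s)^{-(1+\gamma)/2}$ for a constant $\omega$, then the last term has $L^1$ norm at most $C\omega(1+\|u\|)$, where $C$ may depend on $x$.
\end{mypro}

\begin{proof}
In case (II), Lemma \ref{lem:state}(2) and Proposition \ref{pro:core} bound the $L^1$ norm of the last integrand by
\[
C\omega(S-s)^{-(1+\gamma)/2}\Big[(1+\|u\|)\big(1+|\log(S-s)|\big)+(S-s)^\gamma\|u(s)\|_2\Big].
\]
Integration and the Cauchy--Schwarz inequality give the final assertion. Every moderate drift satisfies its hypothesis for some $\omega$.

By \eqref{square}, the process
\[
X^\top KX^*+\int_t^\cdot\big[X^\top QX^*+u^\top Ru^*-(\varrho-\rho)(cX+Du)^\top KX^*\big]ds
\]
is a local martingale. On any interval where $\alpha\in L^2$, Lemma \ref{lem:state}(1) gives $\sup|X|\in L^{4/3}$. By Proposition \ref{pro:core}(2), the process is then dominated by an integrable variable, so it is a martingale there. In case (II), write
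\[
X^\top KX^*=\widehat X^\top\bar GX^*+X^\top(K-\bar G)X^* .
\]
As $s\uparrow S$, the first term converges in $L^1$, and the second has $L^1$ norm $O((S-s)^\gamma|\log(S-s)|)$. In both cases we conclude that
\[
\E_t\cB(X,u;X^*,u^*)=x^\top K(t)x+\E_t\int_t^S(\varrho-\rho)(cX+Du)^\top KX^*ds .
\]
In particular $\E_t\cB(X^*,u^*)=x^\top K(t)x$. Expanding $\cB(X-X^*,u-u^*)$ gives \eqref{ver}, where both sides may be infinite.
\end{proof}

\section{LQ problem under inside information}

\subsection{Information revealed after the horizon}

Let $T_0>T$. For $y\in\R$, put $\xi^y(t)=(y-Y(t))/\sqrt{v(t)}$. The conditional expectation of the Donsker delta function is the conditional density
\[
\mathfrak p(t,y)=\E[\delta_Y(y)|\mathcal F_t]=(2\pi v(t))^{-1/2}e^{-\xi^y(t)^2/2}.
\]
The $y$-parameterized problem of \cite{DO,YS} is to minimize
\[
\widehat J(u;y)=\E\Big[\int_0^T\mathfrak p(t,y)(X^\top QX+u^\top Ru)\,dt+\mathfrak p(T,y)X(T)^\top GX(T)\Big]
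\]
over $\mathbb F$-controls, with \eqref{state} read in It\^o's sense. We allow all controls with $|u|_{L^2}<\infty$ a.s. The corresponding SRE is
\begin{equation}\label{sre}
\begin{cases}
dP=-\big[PA+A^\top P+c^2P+2c\Lambda+\mathfrak pQ-\mathcal S^\top(\mathfrak pR+D^\top PD)^{-1}\mathcal S\big]dt+\Lambda\,dW,\\
\mathcal S=B^\top P+D^\top(cP+\Lambda),\qquad P(T)=\mathfrak p(T,y)G .
\end{cases}
\end{equation}
Let $k$ be given by Proposition \ref{pro:core} in case (I) with $\bar G=G$, and set
\[
\Theta(t,z)=-(R+D^\top kD)^{-1}\big[(B+cD)^\top k+\alpha D^\top(zk-k_z)\big].
\]

\begin{mythm}\label{thm:1}
Let \textbf{(H1)} hold and let $T_0>T$.

(1) For every $y\in\R$, equation \eqref{sre} has exactly one solution with $P$ bounded and nonnegative, namely
\begin{equation}\label{PK}
P(t,y)=\mathfrak p\,k(t,\xi^y),\qquad \Lambda(t,y)=\mathfrak p\,\alpha\big[\xi^yk(t,\xi^y)-k_z(t,\xi^y)\big].
\end{equation}
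The feedback $u=\Theta(t,\xi^y(t))X$ is the unique minimizer of $\widehat J(\cdot;y)$, and the minimum is $x_0^\top P(0,y)x_0$.

(2) The feedback $u^*=\Theta(t,\xi(t))X^*$ is the unique optimal control of Problem (LQ-II), and $V=\int_\R x_0^\top P(0,y)x_0\,dy$. Bounded controls give the same infimum.

(3) For every $p\ge1$ we have $\sup_t|X^*(t)|\in L^p$ and $\|u^*(t)\|_p\le C_p(1+|\varphi(t)|)$. In particular, $u^*\in\mathcal U$ if $\varphi$ is bounded on $[0,T]$.
\end{mythm}

\begin{proof}
Part (3) is Proposition \ref{pro:core}(2). Propositions \ref{pro:forward} and \ref{pro:ver}, with $\varrho=\rho$, show that $u^*$ is the unique optimal control and that $V=\E[x_0^\top k(0,\xi(0))x_0]$. This is the formula in (2). By Lemma \ref{lem:state}(1), the pathwise costs of the bounded controls $u^*1_{\{|u^*|\le i\}}$ converge in $L^1$ to that of $u^*$. This approximation works for every start.

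Now fix $y$. The process $\mathfrak p$ is a bounded positive martingale with $d\mathfrak p=\mathfrak p\,\alpha\xi^ydW$. Under $d\mathbb P^y=(\mathfrak p(T)/\mathfrak p(0))\,d\mathbb P$, the process $W-\int\alpha\xi^ydt$ is a Brownian motion, and $\xi^y$ solves \eqref{OU} driven by it. Also $\widehat J(u;y)=\mathfrak p(0)\E^y\cB(X,u)$. So the statements on $\widehat J$ follow from Proposition \ref{pro:ver}. By the product rule, the substitution
\[
P=\mathfrak pK,\qquad\Lambda=\mathfrak p(L+\alpha\xi^yK)
\]
is a bijection between the nonnegative solutions of \eqref{ric} under $\mathbb P^y$, with $\varrho=\alpha\xi^y$, and those of \eqref{sre}. Hence \eqref{PK} is a solution, and $P$ is bounded by \eqref{grad}.

Let $(P',\Lambda')$ be another bounded nonnegative solution, and let $(K',L')$ correspond to it. Fix $t<T$ and $x$. Along the closed-loop pair of $(K',L')$ from $(t,x)$, the sum of $X^\top K'X$ and the running cost is a nonnegative local martingale by \eqref{square}. Hence $\E^y_t\cB(X,u)\le x^\top K'(t)x$. The right side is $\mathbb P^y$-integrable because $P'$ is bounded, so this control is square integrable under $\mathbb P^y$. Proposition \ref{pro:ver} yields $K(t)\le K'(t)$.

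Conversely, let $u$ be bounded. By \eqref{square}, for localizing times $\tau_i\uparrow T$,
\[
x^\top K'(t)x\le\E^y_t\int_t^{\tau_i}(X^\top QX+u^\top Ru)\,ds+\mathfrak p(t)^{-1}\E_t\big[(X^\top P'X)(\tau_i)\big].
\]
Since $P'$ is bounded and $\sup|X|\in L^2(\mathbb P)$, the right side tends to $\E_t^y\cB(X,u)$. Approximating the closed-loop control of $(K,L)$ by bounded controls gives $K'(t)\le K(t)$. Thus $P'=P$, and therefore $\Lambda'=\Lambda$.
\end{proof}

\begin{Remark}\label{rem:YS}
Theorem 4.1 of \cite{YS} assumes that $\mathfrak pR$ is bounded below by a positive constant. Once $\int_0^t\varphi^2ds>0$, the variable $\xi^y(t)$ is a nondegenerate Gaussian, so $\mathfrak p(t,y)$ has essential infimum zero. That hypothesis therefore forces $\varphi=0$ a.e. on $[0,T]$. In every other case, \eqref{grad} and \eqref{PK} show that $(\mathfrak pR+D^\top PD)^{-1}$ is unbounded, so the boundedness of this inverse asserted in that theorem cannot be retained.
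\end{Remark}

\subsection{Information revealed by the horizon}

Let $T_0\le T$. After $T_0$ the controller has no private information. Let $\Pi\ge0$ solve the classical Riccati equation
\[
\dot\Pi+\Pi A+A^\top\Pi+c^2\Pi+Q-\Pi(B+cD)(R+D^\top\Pi D)^{-1}(B+cD)^\top\Pi=0,\qquad\Pi(T)=G,
\]
and call its feedback the \textit{classical feedback}. With $\dagger$ denoting the pseudoinverse, put
\[
G_0=\Pi(T_0),\qquad\Delta=G_0D_0(D_0^\top G_0D_0)^\dagger D_0^\top G_0,\qquad G^\flat=G_0-\Delta .
\]
The Schur complement $G^\flat$ is the shorted operator of Anderson \cite{And}. It satisfies
\[
x^\top G^\flat x=\min_{w\in\R^m}(x+D_0w)^\top G_0(x+D_0w),\qquad G^\flat D_0=0,\qquad\ker\Delta=\ker D_0^\top G_0 .
\]
The minimizers are the $w$ with $\Delta(x+D_0w)=0$. Let $Mx$ be the minimizer with least $w^\top R_0w$. It is linear in $x$. Put $\Gamma=M^\top R_0M$, so that $\ker\Gamma=\ker\Delta$.

Under (H3), apply Proposition \ref{pro:core} in case (II) with $\bar G=G^\flat$. Denote the resulting function by $k^\flat$, and the closed-loop pair from $x_0$ by $(X^\flat,u^\flat)$. Define
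\[
V^\flat=\E\big[x_0^\top k^\flat(0,\xi(0))x_0\big],\qquad\Upsilon=\E\big[X^\flat(T_0)^\top\Gamma X^\flat(T_0)\big]<\infty .
\]
By Proposition \ref{pro:ver}, $u^\flat$ is the unique minimizer of the problem on $[0,T_0]$ with terminal weight $G^\flat$, and $V^\flat$ is its value.

Finally, for $\varepsilon\in(0,1)$ let $V_\varepsilon$ be the value when the controller knows only
\[
Y_\varepsilon=Y+\sqrt\varepsilon\,\big(W(T+1)-W(T)\big).
\]
This Wiener integral is revealed at time $T+1$, so Theorem \ref{thm:1} applies to it.

\begin{mythm}\label{thm:2}
Let $T_0\le T$ and let \textbf{(H1)}--\textbf{(H3)} hold.

(1) $V=V^\flat$, and bounded controls give the same infimum.

(2) An optimal control exists if and only if $D_0^\top G_0X^\flat(T_0)=0$ a.s., or equivalently $\Upsilon=0$. It is then unique, and consists of $u^\flat$ followed by the classical feedback.

(3) An optimal control exists for every $x_0$ if and only if $\Pi(T_0)D(T_0)=0$. Otherwise the initial states admitting one form a proper linear subspace.

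(4) As $\varepsilon\downarrow0$,
\[
V_\varepsilon=V+\frac{\Upsilon+o(1)}{\log(1/\varepsilon)} .
\]
\end{mythm}

\begin{proof}
For random quantities, the symbols $O(\cdot)$ and $o(\cdot)$ refer to every $L^p$ norm.

\textit{Step 1. A common probability space.} For $\varepsilon\in[0,1)$ put $v_\varepsilon=v+\varepsilon$ and $\alpha_\varepsilon=\varphi/\sqrt{v_\varepsilon}$ on $[0,T_0)$. For $\varepsilon>0$, the problem with information $Y_\varepsilon$ is governed by \eqref{ito} with the corresponding information drift. Its filtration is generated by the driving Brownian motion and an independent standard normal variable. Its value depends only on the law of these objects, so we may realize it with $\tW$, $\xi(0)$ and $\mathbb H$.

The drift is then $\rho^\varepsilon=\alpha_\varepsilon\xi^\varepsilon$, where $\xi^\varepsilon$ solves \eqref{OU} with $\alpha_\varepsilon$ and starts from $\xi(0)$. Explicitly,
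\[
\rho^\varepsilon(t)=\varphi(t)\Big[\frac{\xi(0)}{\sqrt{v_\varepsilon(0)}}-\int_0^t\frac{\varphi}{v_\varepsilon}\,d\tW\Big],\qquad t<T_0,
\]
and $\rho^\varepsilon=0$ afterwards. These drifts are moderate uniformly in $\varepsilon$, and $\rho^0=\rho$. Write $J_\varepsilon$ for the cost and $dW^\varepsilon=d\tW+\rho^\varepsilon dt$.

It\^o's isometry gives $\|\rho^\varepsilon(t)-\rho(t)\|_2\le|\alpha(t)|\varepsilon/v_\varepsilon(t)$. By (H2) and \eqref{OU}, $v(t)\ge v(0)(1-t/T_0)^\kappa$. Put $r=\min\{1,\gamma/(2\kappa)\}$. Since $\varepsilon/v_\varepsilon\le(\varepsilon/v)^r$ and the difference of the drifts is Gaussian,
\begin{equation}\label{rhoeps}
\|\rho^\varepsilon(t)-\rho(t)\|_p\le C_p\,\varepsilon^r(T_0-t)^{-(1+\gamma)/2}.
\end{equation}

Write a control on $[0,T_0]$ as $u=u^\flat+w$. Let $X$ be its state, and let $Z$ be the state of $w$ started from $0$, both with drift $\rho^\varepsilon$. Then $X-X^\flat-Z$ solves \eqref{ito} with zero control and source $(\rho^\varepsilon-\rho)(cX^\flat+Du^\flat)$. The $L^p$ norm of this source is at most $C_p\varepsilon^r(T_0-t)^{\gamma/2-1}$. Lemma \ref{lem:state}(1) gives
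\begin{equation}\label{XZ}
\sup_{t<T_0}|X-X^\flat-Z|=O(\varepsilon^r).
\end{equation}

By completion of squares conditionally on $\mathcal H_{T_0}$, the cost incurred from $T_0$ on is at least $\E[X(T_0)^\top G_0X(T_0)]$. For controls of finite cost, equality holds exactly for the classical feedback. We combine this with $G_0=G^\flat+\Delta$, Proposition \ref{pro:ver} and \eqref{rhoeps}, and obtain
\begin{equation}\label{expand}
J_\varepsilon(u)\ge V^\flat+\E\cB(X-X^\flat,w)+\E\big[X(T_0)^\top\Delta X(T_0)\big]+e_\varepsilon(u),
\end{equation}
where $|e_\varepsilon(u)|\le C\varepsilon^r(1+\|w\|)$. The equality case is the same. In particular $V\ge V^\flat$.

\textit{Step 2. Steering at small cost.} We have $d(\xi^\varepsilon)^2=(\alpha_\varepsilon^2-(\rho^\varepsilon)^2)dt-2\rho^\varepsilon d\tW$, and each $\xi^\varepsilon(t)$ is standard normal. So for any interval with $\int\alpha_\varepsilon^2dt=\lambda\in[1,\infty)$, the BDG inequality gives, on that interval,
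\begin{equation}\label{lln}
\int(\rho^\varepsilon)^2dt=\lambda+O(\sqrt\lambda),\qquad\int\rho^\varepsilon dW^\varepsilon=\lambda+O(\sqrt\lambda).
\end{equation}
Let $N$ be large, put $s_1=T_0-N^{-1/\gamma}$, and suppose that
\begin{equation}\label{room}
\int_{s_1}^{T_0}\alpha_\varepsilon^2dt>N+\sqrt N .
\end{equation}
Choose $s_1<s_2<s_3<T_0$ so that the integrals of $\alpha_\varepsilon^2$ over $[s_1,s_2]$ and $[s_2,s_3]$ are $N_1=N$ and $N_2=\sqrt N$. Define
\[
\chi_i=\frac1{N_i}\int_{s_i}^{s_{i+1}}\rho^\varepsilon dW^\varepsilon,\qquad\zeta=MX^\flat(s_1),\qquad
w=\rho^\varepsilon\Big(\frac{1_{[s_1,s_2)}}{N_1}+\frac{(1-\chi_1)1_{[s_2,s_3)}}{N_2}\Big)\zeta .
\]
This control is adapted. The first stage produces the displacement $\zeta$ approximately, and the second corrects its random error.

The closed-loop equation and Proposition \ref{pro:core}(2) give $X^\flat(T_0)-X^\flat(s_1)=O((T_0-s_1)^\gamma)=O(1/N)$. By \eqref{lln} and the left-continuity of $R$,
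\begin{gather*}
\int w\,dW^\varepsilon=\zeta-(1-\chi_1)(1-\chi_2)\zeta=\zeta+O(N^{-3/4}),\qquad\int|\rho^\varepsilon w|\,dt=O(1),\\
N\int w^\top Rw\,dt=X^\flat(T_0)^\top\Gamma X^\flat(T_0)+o(1).
\end{gather*}
The process $Z$ vanishes before $s_1$, and $\sup|Z|=O(1)$ by Lemma \ref{lem:state}(1). Hence $\int_0^{T_0}|Z|^2dt=O(N^{-2})$. By (H2),
\[
Z(T_0)-D_0\int w\,dW^\varepsilon=\int_{s_1}^{T_0}(AZ+Bw)\,dt+\int_{s_1}^{T_0}\big(cZ+(D-D_0)w\big)dW^\varepsilon=O(1/N).
\]
Recall that $G^\flat D_0=0$ and $\Delta(X^\flat(s_1)+D_0\zeta)=0$. With \eqref{XZ}, both terminal terms in \eqref{expand} are therefore $O(N^{-3/2}+\varepsilon^{2r})$. Following $u^\flat+w$ by the classical feedback, we obtain
\begin{equation}\label{upper}
J_\varepsilon(u)=V^\flat+\frac{\Upsilon+o(1)}{N}+O(\varepsilon^r)\qquad(N\to\infty),
\end{equation}
uniformly in those $\varepsilon$ that satisfy \eqref{room}.

\textit{Step 3. Proof of (1)--(3).} For $\varepsilon=0$, condition \eqref{room} holds for every large $N$. The control of Step 2 satisfies $\|u(t)\|_p\le C_{p,N}b(t)$ before $T_0$, and is bounded in every $L^p$ afterwards. It is admissible by Proposition \ref{pro:forward}. By Lemma \ref{lem:state}(1), its cost is the limit of the costs of its truncations. So \eqref{upper} proves (1).

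By (1) and \eqref{expand}, an admissible control is optimal if and only if $w=0$, $\Delta X^\flat(T_0)=0$, and the classical feedback is used after $T_0$. The control $u^\flat$ followed by that feedback is admissible by Proposition \ref{pro:forward}. This proves (2).

By Proposition \ref{pro:core}(1), the drift matrix of the closed-loop equation is a.s. integrable on $[0,T_0]$, and its diffusion matrix is a.s. square integrable. Hence the linear map $x_0\mapsto X^\flat(T_0)$ is a.s. invertible, and (3) follows from (2).

\textit{Step 4. Proof of (4).} Put $\lambda=\log(1/\varepsilon)$. The left side of \eqref{room} equals $\log(v_\varepsilon(s_1)/\varepsilon)\ge\lambda-C\log N$. For small $\varepsilon$ we may thus take $N=\lambda-2\sqrt\lambda$, and \eqref{upper} gives $\limsup\lambda(V_\varepsilon-V)\le\Upsilon$.

For the lower bound, let $u=u^\flat+w$ be optimal for $J_\varepsilon$. The norms $\|w\|$ are bounded, so \eqref{expand} gives
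\begin{equation}\label{small}
\E\int_0^{T_0}w^\top Rw\,dt+\E\big[X(T_0)^\top\Delta X(T_0)\big]\le V_\varepsilon-V+C\varepsilon^r\le C/\lambda .
\end{equation}
Now put $\zeta=\int_0^{T_0}\rho^\varepsilon w\,dt$. Since $\|w\|\to0$, Lemma \ref{lem:state}(2) gives $Z(T_0)-D_0\zeta\to0$ in probability. By \eqref{XZ} and \eqref{small}, $\Delta^{1/2}(X^\flat(T_0)+D_0\zeta)\to0$ in probability. The same holds with $\Gamma$ in place of $\Delta$, since their kernels agree.

For each $x$, the vector $\zeta+M(x+D_0\zeta)$ is a competitor in the definition of $Mx$. Therefore
\begin{equation}\label{tri}
|R_0^{1/2}\zeta|\ge|\Gamma^{1/2}X^\flat(T_0)|-|\Gamma^{1/2}(X^\flat(T_0)+D_0\zeta)| .
\end{equation}
Let $\Sigma=\int_0^{T_0}(\rho^\varepsilon)^2R^{-1}dt$. The Cauchy--Schwarz inequality gives
\[
\int_0^{T_0}w^\top Rw\,dt\ge\zeta^\top\Sigma^{-1}\zeta .
\]
We have $\int_0^{T_0}\alpha_\varepsilon^2dt=\lambda+O(1)$, and the contribution to $\Sigma$ of any fixed $[0,t]$ with $t<T_0$ is $O(1)$. So \eqref{lln} gives $\Sigma/\lambda\to R_0^{-1}$ in probability. Now \eqref{tri} and Fatou's lemma yield $\liminf\lambda\,\E\int w^\top Rw\,dt\ge\Upsilon$. Together with \eqref{small}, this proves (4).
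\end{proof}

Since bounded controls give the same infimum, the nonexistence statements also hold in the class $\mathcal U$. For a scalar state, (H3) can be dropped from the criterion.

\begin{Corollary}\label{cor}
Let $n=1$ and $x_0\ne0$. Assume \textbf{(H1)}, and also \textbf{(H2)} if $T_0\le T$. Problem (LQ-II) has an optimal control if and only if
\[
T_0>T\qquad\text{or}\qquad\Pi(T_0)D(T_0)=0 .
\]
In the remaining case, $V$ is the value of the problem on $[0,T_0]$ with no terminal cost, and
\[
\lim_{\varepsilon\downarrow0}\,(V_\varepsilon-V)\log\frac1\varepsilon=\frac{\E[X^\flat(T_0)^2]}{D_0R_0^{-1}D_0^\top}\in(0,\infty).
\]
\end{Corollary}

\begin{proof}
The case $T_0>T$ is Theorem \ref{thm:1}. If $T_0\le T$ and $D_0\ne0$, then (H3) holds with $F=cD^\top/|D|^2$, and Theorem \ref{thm:2} applies. If moreover $G_0>0$, then $G^\flat=0$ and $\Gamma=(D_0R_0^{-1}D_0^\top)^{-1}$.

Suppose $T_0\le T$ and $D_0=0$. By (H2) and Proposition \ref{pro:forward}, all square integrable controls are admissible. The variable $|\rho D|_{L^2}$ has all moments. So by Lemma \ref{lem:state}(1), the affine map $u\mapsto X$ is continuous into $L^{4/3}(\Omega;C[0,T])$. By Fatou's lemma $J$ is lower semicontinuous. It is also convex, coercive and finite at $0$, so it attains its minimum.
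\end{proof}

\section{Two examples}

We first take the data of the numerical example in \cite{YS}: $Y=W(T_0)$, $T=1$, $x_0=1$, $A=0.05$, $B=0.8$, $c=0.7$, $D=0.5$, $Q=0.8$, $R=0.5$ and $G=1.5$. For the value $T_0=1.8$ used there, Theorem \ref{thm:1} shows that the Riccati feedback is optimal and belongs to $\mathcal U$. For every $T_0\le1$ there is no optimal control, because $\Pi>0$ and $D\ne0$.

Knowing $W(1+\varepsilon)$ is equivalent in law to knowing $Y_\varepsilon$ for $Y=W(1)$. Writing $V(T_0)$ for the value, we obtain
\[
V(1+\varepsilon)=V(1)+\frac{2\,\E[X^\flat(1)^2]+o(1)}{\log(1/\varepsilon)} .
\]
Neither $V(1)$ nor $X^\flat$ depends on $G>0$. If $Q$ is changed to $0$, then $u^\flat=0$ and $V(1+\varepsilon)\sim2e^{0.59}/\log(1/\varepsilon)$.

Next let $n=2$, $m=1$, $Y=W(T)$ and $R=1$, let $A,B,c,Q$ vanish, and take
\[
D=\begin{pmatrix}1\\0\end{pmatrix},\qquad G=\begin{pmatrix}2&1\\1&1\end{pmatrix},\qquad x_0=\begin{pmatrix}x_1\\x_2\end{pmatrix}.
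\]
Here $G^\flat=\operatorname{diag}(0,\frac12)$ and $u^\flat=0$, so only part of the terminal cost disappears. An optimal control exists exactly when $2x_1+x_2=0$, and
\[
V_\varepsilon=\frac{x_2^2}{2}+\frac{(x_1+x_2/2)^2+o(1)}{\log(1/\varepsilon)} .
\]

\section{Concluding remarks}

For the system \eqref{state}, Gaussian information revealed after the horizon always leads to a unique optimal feedback with all moments. When it is revealed by the horizon and (H2)--(H3) hold, the weight at the revelation time is shorted along the range of $D(T_0)$. The extra cost caused by observation noise is then, to leading order, $\Upsilon/2$ divided by the mutual information $\frac12\log(1+v(0)/\varepsilon)$ between $Y_\varepsilon$ and $Y$.

Two restrictions remain. The gradient estimate uses that $c$ is scalar, and we have not treated a general matrix in its place. For vector states, we have not determined whether Theorem \ref{thm:2} holds without (H3).

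\section*{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{mylem}{0}
\renewcommand{\themylem}{A.\arabic{mylem}}

We prove Proposition \ref{pro:core}. In case (I) set $t_0=S$, and in case (II) take $t_0$ from (H3). The solution of \eqref{OU} is
\begin{equation}\label{A:xi}
\xi(s)=e^{-\frac12\int_t^s\alpha^2}\Big[\xi(t)-\int_t^s\alpha(r)e^{\frac12\int_t^r\alpha^2}d\tW(r)\Big].
\end{equation}
Thus $\sup_s\E e^{\xi(s)^2/4}<\infty$, and $\sup|\xi|$ has Gaussian tails on every interval where $\alpha\in L^2$. Changing $\xi(t)$ from $z$ to $z'$ changes $\rho(s)$ by $|z'-z|\pi(s)$ in absolute value, where
\[
\pi(s)=|\alpha(s)|e^{-\frac12\int_t^s\alpha^2},\qquad\int_t^S\pi^2ds\le1 .
\]

\begin{mylem}\label{lem:ident}
Let $k$ be Borel and locally Lipschitz in $z$, with $|k|+|k_z|\le Ce^{C|z|}$. Suppose that $k(s,\xi(s))$ has a version with differential $-f\,ds+L\,d\tW$, where $\int|f|ds$ and $|L|_{L^2}$ belong to $L^2(\Omega)$. Then $L=-\alpha k_z(s,\xi(s))$ a.e.
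\end{mylem}

\begin{proof}
Let $\Delta_\tau=\tW(s+\tau)-\tW(s)$. Given the past at time $s$, the pair $(\xi(s+\tau),\Delta_\tau)$ is Gaussian. By \eqref{A:xi}, its covariance is $-\tau\alpha^\tau(s)$, where $\alpha^\tau\to\alpha$ in $L^2_{\rm loc}[t,S)$ as $\tau\downarrow0$. Gaussian integration by parts gives
\[
-\alpha^\tau(s)\,\E_sk_z(s+\tau,\xi(s+\tau))=\frac1\tau\E_s\int_s^{s+\tau}L\,dr-\frac1\tau\E_s\Big[\Delta_\tau\int_s^{s+\tau}f\,dr\Big].
\]
We let $\tau\downarrow0$ in $L^1(ds\otimes d\mathbb P)$ on compact subintervals of $[t,S)$. The norm of the last term is at most $\E[\sup_s|\Delta_\tau|\int|f|dr]$, which tends to zero. By continuity of translations in $L^2$, the other two terms tend to $-\alpha k_z(s,\xi(s))$ and $L$.
\end{proof}

\noindent(i) \textit{The truncated problem.} Let $\rho^j=(-j)\vee(\rho\wedge j)$. For a constant start $(t,z)$, Lemma \ref{lem:tang} gives a bounded solution $(K^j,L^j)$ of \eqref{ric} with $\varrho=\rho^j$. Put $k^j(t,z)=K^j(t)$. We omit the index $j$ until step (v). Constants written $C$ do not depend on $j$.

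Let $(X,u)$ be the closed-loop pair from $x$, and let $U=X^\top KX$. By \eqref{square},
\begin{equation}\label{A:U}
dU=-(X^\top QX+u^\top Ru)\,ds+\nu\,d\tW,\qquad\nu=2X^\top K(cX+Du)+X^\top LX .
\end{equation}
Hence $\E U(s)\le U(t)$ and $\|u\|^2\le CU(t)$.

Use the same control $u$ for the start $(t,z')$, and call its state $X'$. The usual estimate for bounded coefficients gives $\|\sup|X'-X|\|_2\le C_j|z'-z||x|$. All integrals in \eqref{square} are integrable here, and expanding $\cB(X'-X,0)$ yields
\[
x^\top k(t,z')x\le\E\cB(X',u)\le U(t)+2|z'-z|\,\E\int_t^S\pi\,|X^\top K(cX+Du)|\,ds+C_j|z'-z|^2|x|^2 .
\]
Exchanging $z$ and $z'$ shows that $k$ is Lipschitz in $z$, uniformly in $t$. Because $c$ is scalar, $|X^\top K(cX+Du)|\le U^{1/2}(|c|U^{1/2}+|K^{1/2}Du|)$. Letting $z'\to z$ from both sides and using the Cauchy--Schwarz inequality, we find
\begin{equation}\label{A:env}
|x^\top k_z(t,z)x|^2\le CU(t)\Big(U(t)+\E\int_t^S|K^{1/2}Du|^2ds\Big).
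\end{equation}
In particular $|x^\top k_zx|\le C_j\,x^\top kx$.

After time $s$, the coefficients depend only on $\xi(s)$ and the later increments of $\tW$. Conditioning and the uniqueness in Lemma \ref{lem:tang} give $K(s)=k(s,\xi(s))$ a.s. Taking expectations and letting $s\downarrow t$ shows that $k$ is right-continuous in time, hence Borel. By Lemma \ref{lem:ident}, $L=-\alpha k_z(s,\xi(s))$. By conditioning on $\xi(t)$, these formulas define a solution for every start.

In case (II), the feedback $u=-FX$ turns the state equation on $[t_0,S]$ into $\dot X=(A-BF)X$. Comparison with this control gives the first of the following bounds:
\begin{equation}\label{A:end}
k(t,z)\le\bar G+C(S-t)I,\quad|k^{1/2}D|\le C(S-t)^\gamma,\quad|x^\top k_zx|\le Cx^\top kx\qquad(t\ge t_0).
\end{equation}
The second follows from the first, $\bar GD_0=0$ and (H2). The third follows from the first and \eqref{A:env}. In both cases, using the zero control up to $t_0$, we obtain from \eqref{voc} and \eqref{A:xi} that
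\begin{equation}\label{A:size}
|k(t,z)|\le Ce^{C|z|}.
\end{equation}

\noindent(ii) \textit{A determinant inequality.} For $\eta\in(0,1]$ put $q(z)=\eta z^2+1/\eta$. Constants written $C$ do not depend on $\eta$ either. Let $a(t)$ be the least number $a\ge1$ such that
\[
|x^\top k_z(s,z)x|^2\le a\,q(z)\,(x^\top k(s,z)x)^2\qquad\text{for all }s\in[t,S),\ z\in\R,\ x\in\R^n .
\]
The function $a$ is nonincreasing, and finite by step (i). Put $\mu=(1+\alpha^2)\,a\,q(\xi)$. Since $\pm L\le|\alpha|\sqrt{aq}\,K$, we have
\[
L=K^{1/2}\ell K^{1/2},\qquad \ell:=(K^{1/2})^\dagger L(K^{1/2})^\dagger,\qquad|\ell|^2\le n\mu .
\]
Define
\[
H=\tR^{-1/2}\big[(B+(c+\rho^j)D)^\top K^{1/2}+D^\top K^{1/2}\ell\big],\qquad h=|H|^2 .
\]
Then $\tR^{1/2}\Theta=-HK^{1/2}$, so
\begin{equation}\label{A:h}
u^\top Ru+|K^{1/2}Du|^2\le hU,\qquad|\nu|\le(2|c|+2\sqrt h+|\ell|)\,U .
\end{equation}

We control $h$ through $\psi=\log\det(I+K/\eta)$. Put $\Xi=K(K+\eta I)^{-1}$, so that $0\le\Xi\le I$. It\^o's formula gives $d\psi=\psi_1ds+\psi_2d\tW$, where $\psi_2=\tr(\Xi\ell)$ and
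\begin{align*}
\psi_1={}&\tr(H\Xi H^\top)-2\tr(\Xi A)-(c^2+2c\rho^j)\tr\Xi-2c\tr(\Xi\ell)\\
&-\tr\big((K+\eta I)^{-1}Q\big)-\tfrac12\tr(\Xi\ell\Xi\ell).
\end{align*}
We have $K(I-\Xi)\le\eta I$, and $\tR^{-1/2}D^\top K^{1/2}$ has operator norm at most one. Therefore
\[
h-\tr(H\Xi H^\top)=|H(I-\Xi)^{1/2}|^2\le C\eta(1+\rho^2)+2|\ell|^2\le C\mu .
\]
Also $|\rho|\le\eta\rho^2+1/\eta\le\mu$ and $1+|z|\le2q(z)$. With \eqref{A:size}, these bounds give
\begin{equation}\label{A:psi}
\psi_1\ge h-C\mu,\qquad\psi_2^2\le C\mu,\qquad0\le\psi\le Cq(\xi).
\end{equation}

\noindent(iii) \textit{The gradient estimate.} Take a constant start $(t,z)$ with $t<t_0$. Fix $\theta_0\in(0,1]$, independent of $j$ and $\eta$, such that $\theta_0\psi\le q(\xi)/2$. Let $\eta\le\theta_0^2$ and $\theta\in[\sqrt\eta,\theta_0]$. Then $\Psi_\theta:=q(\xi)-\theta\psi$ lies between $q(\xi)/2$ and $q(\xi)$.

The drift of $q(\xi)$ is at most $\eta\alpha^2\le\theta\mu$. Its diffusion coefficient $-2\eta\alpha\xi$ has modulus at most $2\sqrt{\eta\mu}\le2\theta\sqrt\mu$. By \eqref{A:U}, \eqref{A:h} and \eqref{A:psi}, the drift of $U\Psi_\theta$ is at most
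\begin{equation}\label{A:drift}
\theta U\big[-h+C\mu+C\sqrt\mu\,(\sqrt h+\sqrt\mu)\big]\le\theta U\big[-\tfrac12h+C\mu\big].
\end{equation}
Put $\mathcal A(t)=\int_t^{t_0}(1+\alpha^2)a\,ds$. We use \eqref{A:drift} twice.

With $\theta=\sqrt\eta$, it shows that $U\Psi_\theta\exp\{-C\sqrt\eta\int_t^s(1+\alpha^2)a\}$ is a nonnegative local supermartingale. Hence
\[
\E[U(s)q(\xi(s))]\le2U(t)q(z)e^{C\sqrt\eta\,\mathcal A(t)},\qquad t\le s\le t_0 .
\]
With $\theta=\theta_0$, localization and monotone convergence then give
\[
\E\int_t^{t_0}Uh\,ds\le CU(t)q(z)+C\,\E\int_t^{t_0}U\mu\,ds\le CU(t)q(z)\big(1+\mathcal A(t)e^{C\sqrt\eta\,\mathcal A(t)}\big).
\]
We insert this in \eqref{A:env}, using \eqref{A:h} before $t_0$ and the boundedness of $K$ after $t_0$. As $\mathcal A$ is nonincreasing and \eqref{A:end} covers later times, we obtain
\[
a(t)\le C_1\big(1+\mathcal A(t)e^{C_1\sqrt\eta\,\mathcal A(t)}\big),\qquad t<t_0,
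\]
with $C_1$ independent of $j$ and $\eta$.

Consider the interval ending at $t_0$ on which $C_1\sqrt\eta\,\mathcal A\le1$. There $-\dot{\mathcal A}\le C_1(1+\alpha^2)(1+e\mathcal A)$, so Gronwall's inequality gives $\mathcal A\le C_2$, with $C_2$ independent of $j$ and $\eta$. Choose $\eta_0\le\theta_0^2$ with $C_1C_2\sqrt{\eta_0}<1$. For $\eta\le\eta_0$, continuity of $\mathcal A$ forces this interval to be $[0,t_0]$. Thus $a\le C$ for all $j$ and all $\eta\le\eta_0$. Taking $\eta=\eta_0/(1+|z|)$ proves \eqref{grad} for $k^j$, uniformly in $j$.

\medskip
\noindent(iv) \textit{Moments.} Take any start. By \eqref{grad},
\[
|\Theta|+\sqrt h\le C(1+|\alpha|)e^{C|\xi|},\qquad|\ell|^2\le C\alpha^2(1+|\xi|).
\]
In case (II), on $[t_0,S)$, \eqref{A:end} gives the better bound
\begin{equation}\label{A:gain}
|\Theta|\le C\big(1+|K^{1/2}D|(|\rho|+|\ell|)\big)\le Cb\,(1+|\xi|).
\end{equation}
So $|\Theta|\le Cb\,e^{C|\xi|}$ in both cases.

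Let $t_1=S$ in case (I), and let $t_1\in[t\vee t_0,S)$ in case (II). By \eqref{A:psi},
\[
\int_t^{t_1}h\,ds\le C\bar q-\int_t^{t_1}\psi_2\,d\tW,\qquad\int_t^{t_1}\psi_2^2ds\le C\bar q,\qquad\bar q:=\eta\sup_{[t,t_1]}\xi^2+\frac1\eta .
\]
Here $C$ depends on $t_1$ but not on $\eta\le\eta_0$. Every continuous local martingale $\mathsf m$ starting from zero satisfies
\begin{equation}\label{A:exp}
\E\sup e^{p\mathsf m}\le\big(2\,\E e^{4p^2\langle\mathsf m\rangle}\big)^{1/2},
\end{equation}
with the bracket taken at the final time. Indeed, $e^{p\mathsf m}=\mathcal E(4p\mathsf m)^{1/4}e^{2p^2\langle\mathsf m\rangle}$, and the stochastic exponential satisfies $\E\sup\mathcal E(4p\mathsf m)^{1/2}\le2$.

The process $h$ does not depend on $\eta$, so for each $p$ we may choose $\eta$ as small as we like. It follows that $\int_t^{t_1}(h+|\ell|^2)ds$ has exponential moments of all orders, bounded uniformly in $j$. By \eqref{A:U}, $U\le U(t)e^{\mathsf m}$ with $\mathsf m=\int1_{\{U>0\}}(\nu/U)\,d\tW$. Then \eqref{A:h} and \eqref{A:exp} bound all moments of $\sup_{[t,t_1]}U$. Since $|u|^2\le ChU$, we get $\|u(s)\|_p\le C_p(1+|\alpha(s)|)$ a.e. on $[t,t_1]$. Lemma \ref{lem:state}(1) now bounds all moments of $\sup_{[t,t_1]}|X|$.

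In case (II) it remains to treat $[t_1,S]$. By \eqref{A:gain}, the drift matrix $\mathsf A$ and diffusion matrix $\mathsf C$ of the closed-loop equation satisfy there
\[
|\mathsf A|+|\mathsf C|^2\le g:=C(S-s)^{\gamma-1}(1+\xi^2),
\]
with $C$ independent of $t_1$. It\^o's formula gives $|X(s)|^2\le|X(t_1)|^2\exp\{2\int_{t_1}^sg\,dr+\mathsf m(s)\}$, where $\mathsf m$ is a local martingale with $d\langle\mathsf m\rangle\le4g\,ds$. For any $p$, Jensen's inequality and $\sup_s\E e^{\xi(s)^2/4}<\infty$ show that $\E\exp\{p\int_{t_1}^Sg\,ds\}<\infty$ once $t_1$ is close enough to $S$. We choose $t_1$ according to the desired moment and apply \eqref{A:exp}. In both cases we conclude that
\begin{equation}\label{A:mom}
\big\|\sup_{[t,S]}|X|\big\|_p\le C_p,\qquad\|u(s)\|_p\le C_p\,b(s),
\end{equation}
for every $p$, uniformly in $j$.

\medskip
\noindent(v) \textit{Removing the truncation.} Take a constant start $(t,z)$, and write $\sigma^j=cX^j+Du^j$. We compute $\E\cB(X^i,u^i;X^j,u^j)$ by \eqref{square}, once with $K^i$ and once with $K^j$. Subtraction gives
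\[
x^\top(k^i-k^j)(t,z)\,x=\E\int_t^S(\rho^i-\rho^j)\big[\sigma^{j\top}K^iX^i+\sigma^{i\top}K^jX^j\big]ds .
\]
By \eqref{A:size} and \eqref{A:mom}, the modulus of the right side is at most $C\int_t^Sb\,\|\rho^i-\rho^j\|_2ds$. This tends to zero as $i,j\to\infty$, because $b\alpha\in L^1$. So $k^j$ converges pointwise to a Borel function $k$. The bounds \eqref{grad} and \eqref{A:end} pass to the limit, the derivative bounds through their integrated form in $z$.

Now take any start. The generators satisfy $|f^j|\le C(b^2+|\alpha|)e^{C|\xi|}$. It\^o's formula and dominated convergence give
\[
\E\int_t^S|L^i-L^j|^2ds\le2\,\E\int_t^S|K^i-K^j|\,|f^i-f^j|\,ds\to0 .
\]
Let $L$ be the limit of $L^j$. The $f^j$ converge in measure, and hence in $L^1$, to the generator $f$ associated with $(k(s,\xi),L,\rho)$. Thus $k(s,\xi(s))$ has a continuous version $K$ such that $(K,L)$ solves \eqref{ric} with $\varrho=\rho$. Lemma \ref{lem:ident} identifies $L$.

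Steps (ii) and (iv) require only the equation and the bounds \eqref{grad} and \eqref{A:end}, so they apply to $(K,L)$. These bounds also give all moments of $\sup|K|$. This proves assertions (1) and (2). In case (II), $K(s)-\bar G=\E_s\int_s^Sf\,dr$ has $L^p$ norm at most
\[
C_p\int_s^S(b^2+|\alpha|)\,dr\le C_p(S-s)^\gamma .
\]
Since $KD=(K-\bar G)D+\bar G(D-D_0)$, assertion (3) follows. \qed

\end{document}
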